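# Quantile-Adaptive Variable Selection with Replicated Responses: Finite-Sample FDR Control and the Sharp Signal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile-adaptive selection seeks the covariates on which a given conditional quantile depends. Knockoffs test a different hypothesis, because a covariate can leave one quantile unchanged and still move the others. We show that replication gives a model-free solution. Suppose that each of $2n$ subjects supplies $m\ge2$ conditionally iid responses. Suppose also that a working law for each of the $p$ covariates, given the others, has density within $\chi$ of one relative to the true law, for a known finite $\chi$. We construct a procedure that controls the false discovery rate (FDR) in finite samples with no assumption on the conditional law of the response. Latent factors are covered when the quantile bias of their scores has a known bound. We then consider a Gaussian linear submodel with an observed response, fixed sparsity, bounded $\chi$, $p\to\infty$ and $m\log p=o(n)$. The smallest coefficient that any procedure with this guarantee can reliably select there has exact order

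$$\sqrt{\frac{\log p}{nm}}+n^{-3/8}m^{-3/4}+\chi\,n^{-1/4}m^{-1/2}.$$

Finally, take one continuous response per subject and independent continuous covariates of known law. We prove that the only functionals whose dependence on a covariate is always detectable are those equivalent to a family of bounded expectations. No translation-equivariant quantile, univariate or multivariate, is of this kind.

**Key words:** Distribution-free inference, False discovery rate, Joint models, Minimax threshold, Quantile regression, Replication.

## 1. Introduction

A covariate that shifts the upper tail of a trait may be irrelevant to its median. Quantile-adaptive screening therefore lets the active set vary with the quantile level (He et al., 2013). Pan, Xiong and Ai (to appear) brought this idea to joint factor models. They set the goal of recovering the quantile-specific active set with FDR control, without modelling the regression, and pursued it with a marginal index and derandomized knockoffs.

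Three difficulties stand in the way of this goal. The first concerns the hypothesis. The sign symmetry behind knockoffs is guaranteed only for covariates that are conditionally independent of the response (Candès et al., 2018), and a quantile-inactive covariate need not be. Lee et al. (2025) pointed this out and proposed winsorizing the response at conditional quantiles, which must themselves be estimated. The second concerns the design. Robustness bounds for knockoffs involve a divergence summed over all subjects, so they require a very accurate covariate law (Barber et al., 2020). With no knowledge of that law, even conditional independence is untestable (Shah and Peters, 2020). The third is that an active covariate may have no marginal signal.

Existing positive results for quantile effects are mostly asymptotic and model-based. Belloni et al. (2019) assume approximate sparsity and smooth densities. The normal limits for panel quantile regression in Kato et al. (2012) and Galvao et al. (2020) need smooth densities and more observations per subject than there are subjects. Without assumptions, confidence intervals for a conditional median cannot shrink when the covariates are continuous (Medarametla and Candès, 2021).

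Two lines of work are closest to ours. Lee and Barber (2021) and Lee et al. (2023) use repeated covariate values to estimate second moments, obtaining distribution-free inference for means and for prediction. The floodgate method of Zhang and Janson (2020) uses an arbitrary working model to bound the importance of a covariate for the mean. We borrow both ideas. The new obstacle is that a quantile is a nonsmooth functional of an unrestricted distribution.

This paper makes three contributions. First, we bound the error of linearizing a quantile by a multiscale quadratic form, for every distribution. Two replicates suffice to estimate this form without bias. This yields a replicated quantile selection procedure, RQ-Select. It controls errors in finite samples under an overlap condition on the design, and it needs no marginal signal.

Second, we prove a lower bound at every regular law, against all valid procedures. In a sparse Gaussian linear submodel it gives the threshold stated in the abstract, with no logarithmic gap. With a known design and two replicates, the cost of model-free quantile selection is $n^{-3/8}$.

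Third, we show why replication is needed. For a known independent design, we characterize the functionals that can be selected from single responses, and they exclude quantiles.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. RQ-Select Procedure

### 2.1 Factor-Covariate Model with Replicates

Subjects are iid. Subject $i$ has covariates $X_i\in\mathbb R^p$ and $m\ge2$ records

$$Z_{ir}=\mu+Bf_{ir}+\varepsilon_{ir}\in\mathbb R^d,\qquad r=1,\dots,m.$$

Given $X_i$, the pairs $(f_{ir},\varepsilon_{ir})$ are iid. The conditional law of $f_{ir}\in\mathbb R^K$ is arbitrary. Replicated experiments, clonal lines and stochastic simulators produce data of this type.

Fix $\tau\in(0,1)$, and let $q_k(x)=\inf\{y:P(f_k\le y\mid X=x)\ge\tau\}$. Define

$$\mathcal A_{\tau,k}=\{j:\ q_k(X)\text{ is not almost surely a function of }X_{-j}\},\qquad \mathcal A_\tau=\bigcup_{k=1}^K\mathcal A_{\tau,k}.$$

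A selected set $\hat{\mathcal A}$ has FDR $E\{|\hat{\mathcal A}\setminus\mathcal A_\tau|/(|\hat{\mathcal A}|\vee1)\}$ and family-wise error rate (FWER) $P(\hat{\mathcal A}\not\subseteq\mathcal A_\tau)$.

We use $n$ subjects for training and $n$ others, indexed by $i=1,\dots,n$, for selection. Put

$$\rho=n^{-1/4}m^{-1/2},\qquad \ell=\log(ep).$$

Factors are treated one at a time, so we drop the index $k$. Let $Y_{ir}$ be a score for the factor, computed from $Z_{ir}$ by a rule fixed after training. If the factor is observed, $Y_{ir}$ is the factor itself.

### 2.2 A Conditional Quantile-based Statistic

Call a distribution function $G$ *$\kappa$-regular* if $G(0)=\tau$ and, on $[-1,1]$, it has a $\kappa$-Lipschitz derivative with values in $[\kappa^{-1},\kappa]$. By any method, fit a quantile function $\hat q(x)$ and $\kappa$-regular working distributions $G_x$ for the residual $Y-\hat q(x)$ given $X=x$. The true residual distribution $F_x$ need not be regular.

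Let $\pi_j(\cdot\mid x_{-j})$ be a working law for $X_j$ given $X_{-j}$. Let $c_j(x_{-j})$ be the unique root $c$ of $\int\tanh\{\hat q(x)-c\}\,\pi_j(dx_j\mid x_{-j})=0$, and set

$$D_j(x)=\tanh\{\hat q(x)-c_j(x_{-j})\},\qquad \psi_j(x)=1\{D_j(x)>0\}-\pi_j(D_j>0\mid x_{-j}).$$

Thus $D_j$ is the fitted effect of $X_j$. Its true counterpart is $A_j(x)=\tanh\{q(x)-c_j(x_{-j})\}$. We estimate

$$\theta_j=\frac1n\sum_{i=1}^n\psi_j(X_i)A_j(X_i)$$

by the one-step statistic

$$W_j=\frac1n\sum_{i=1}^n\psi_j(X_i)\big[D_j(X_i)+\{1-D_j(X_i)^2\}\hat\Delta_i\big],\qquad
\hat\Delta_i=\frac{\tau-m^{-1}\sum_r1\{Y_{ir}\le\hat q(X_i)\}}{G_{X_i}'(0)}.\tag{2.1}$$

### 2.3 Bounding the Remainder from the Replicates

The bias of (2.1) would usually be controlled by assuming that $F_x$ is smooth and that $\hat q$ is accurate. We bound it from the data instead.

A *block* $\mathcal J$ is a finite family of disjoint intervals. Put

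$$\Lambda_x(\mathcal J)=\sum_{I\in\mathcal J}\{F_x(I)-G_x(I)\}^2 .$$

Let $\mathcal J_*=\{(-\infty,0]\}$. For $v\ge l\ge0$, let $\mathcal J_{l,v}$ be the partition of $(-2^{-l},2^{-l}]$ into left-open intervals of length $2^{-v}$. For an integer $h\ge0$, define

$$\Gamma_h(x)=2^h\Lambda_x(\mathcal J_*)+\sum_{l=0}^{2h}a_{h,l}\sum_{v=l}^{3h}(v-l+1)^2\Lambda_x(\mathcal J_{l,v}),\tag{2.2}$$

where $a_{h,0}=2^h$ and $a_{h,l}=2^{-h}4^l$ for $l\ge1$. Let $\Delta(x)$ be the $\tau$-quantile of $F_x$, truncated to $[-1,1]$.

**Proposition 1.** *There is a constant $C$ depending only on $\kappa$ such that, for every distribution $F_x$, every $\kappa$-regular $G_x$ and every $h\ge0$,*

$$\Big|\Delta(x)-\frac{\tau-F_x(0)}{G_x'(0)}\Big|\le C\{8^{-h}+\Gamma_h(x)\},\qquad \Delta(x)^2\le C2^{-h}\{8^{-h}+\Gamma_h(x)\}.$$

With $e_{ir}(I)=1\{Y_{ir}-\hat q(X_i)\in I\}-G_{X_i}(I)$, put

$$\hat\Lambda(\mathcal J)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{r\ne r'}\sum_{I\in\mathcal J}e_{ir}(I)e_{ir'}(I).$$

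Define $\hat\Gamma_h$ by substituting $\hat\Lambda$ for $\Lambda_x$ in (2.2). Given the covariates, it is unbiased for $\bar\Gamma_h=n^{-1}\sum_i\Gamma_h(X_i)$. This is the only step that needs $m\ge2$. Finally, set

$$\hat U=\min_{0\le h\le h_0}\{8^{-h}+\max(\hat\Gamma_h,0)\},\qquad h_0=\lfloor\log_4(1/\rho)\rfloor.\tag{2.3}$$

### 2.4 The Selection Rule

The tolerances $\chi$ and $\zeta$ and the constant $C_0$ are specified in Section 3. Write $r_0=\sqrt{\ell/(nm)}+\ell/n+\zeta$.

> **Algorithm 1: RQ-Select**
>
> For each factor $k=1,\dots,K$:
>
> **Step 1 (Estimation).** From the training subjects, obtain the scoring rule, $\hat q$ and $G_x$.
>
> **Step 2 (Certification).** From the other subjects, compute $W_1,\dots,W_p$ by (2.1) and $\hat U$ by (2.3).
>
> **Step 3 (Selection).** Set $\hat{\mathcal A}_{\tau,k}=\{j:|W_j|>C_0(r_0+\hat U+\chi\hat U^{2/3})\}$.
>
> **Output:** $\hat{\mathcal A}_\tau=\bigcup_k\hat{\mathcal A}_{\tau,k}$.

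The same $\hat U$ serves all $p$ covariates, so multiplicity enters only through $r_0$.

## 3. Theoretical Results

We treat validity, power, optimality and the need for replication in turn. Theorems 1 and 2 hold conditionally on the training sample. Let $P_j$ be the true law of $X_j$ given $X_{-j}$.

**(C1)** (Condition on the design) For a known $\chi\le\bar\chi<\infty$ and every $j$, almost surely $\pi_j\ll P_j$ and $|d\pi_j/dP_j-1|\le\chi$.

**(C2)** (Condition on the scores) For a known $\zeta\in[0,1]$, the conditional $\tau$-quantiles of each factor and of its score differ by at most $\zeta$ almost surely.

The case $\chi=0$ is the model-X assumption. For $\chi\ge1$, (C1) says only that $P_j\ge\pi_j/(1+\chi)$. For example, if each conditional density is at least $c$ on $[0,1]$, then (C1) holds with uniform $\pi_j$ and $\chi=1/c$.

Condition (C2) holds with $\zeta=0$ for observed factors.

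**Theorem 1** (Finite-sample error control). *There is a constant $C_0$, depending only on $(\kappa,\bar\chi,K,\alpha)$, with the following property. For all $n,p\ge1$, all $m\ge2$, every $\kappa$-regular working model and every law satisfying (C1)–(C2),*

$$P\big(\hat{\mathcal A}_{\tau,k}\subseteq\mathcal A_{\tau,k}\text{ for all }k\big)\ge1-\alpha .$$

*In particular, the FWER and the FDR of $\hat{\mathcal A}_\tau$ are at most $\alpha$.*

No sparsity, moments, densities or smoothness are assumed, and the working model may be wrong.

**Remark 1.** Condition (C2) can be replaced by the requirement that, with probability $1-\alpha'$, all scores lie within $\zeta$ of their factors. To see this, project each score onto $[f-\zeta,f+\zeta]$. The projected scores satisfy (C2), so the error rate is at most $\alpha+\alpha'$. If $\mu$ and $B$ are known, $\lambda_{\min}(B^TB)\gtrsim d$, and the idiosyncratic errors are independent, centred and uniformly sub-Gaussian, least squares scores allow $\zeta\asymp\sqrt{\log(nm)/d}$.

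For power, measure the error of the working model by

$$\mathcal E^2=E\Big[\{F_X(0)-\tau\}^2+\int_{-1}^1(F_X'-G_X')^2\Big].$$

We set $\mathcal E=\infty$ unless $F_X$ is almost surely absolutely continuous on $[-1,1]$. Let $X'$ and $X''$ be obtained from $X$ by redrawing $X_j$ twice, independently, from $\pi_j$. The importance of $X_j$ is

$$\mathcal I_j=E\min\{1,|q(X')-q(X'')|\}.$$

When $\pi_j$ and $P_j$ are equivalent, $\mathcal I_j>0$ exactly for the active covariates, including those that act only through interactions.

**Theorem 2** (Sure selection). *Assume (C1)–(C2), and fix a factor with $\mathcal E\le1$. For each $\gamma\in(0,1)$ there is $C=C(\kappa,\bar\chi,K,\alpha,\gamma)$ such that, with probability at least $1-\gamma$, RQ-Select selects*

*(i) every $j$ with $|\theta_j|\ge C\{r_0+(\rho+\mathcal E)^{3/2}+\chi(\rho+\mathcal E)\}$, and*

*(ii) every $j$ with $\mathcal I_j\ge C\{r_0+\rho^{3/2}+\chi\rho+\mathcal E\}$.*

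The next theorem shows that the terms $\rho^{3/2}$ and $\chi\rho$ cannot be removed. In Theorems 3 and 4 there is one factor and it is observed. We write $\mathcal P_\chi$ for the class of all laws satisfying (C1). Competing procedures may be randomized and may use all $2n$ subjects.

**Theorem 3** (Lower bound at every regular law). *Let $P$ have nonatomic covariate marginals and $P_j=\pi_j$ for all $j$. Suppose that the law of $Y-q(x)$ given $X=x$ is $\kappa$-regular for every $x$. For each $\eta>0$ there is $c_0=c_0(\kappa,\eta)>0$ such that the following holds. Let $S$ be a nonempty set of covariates, and suppose that a function $c(x_S)$ satisfies*

$$E\{q(X)-c(X_S)\mid X_S\}=0,\qquad |q(X)-c(X_S)|\le c_0\{\rho^{3/2}+(\chi\wedge1)\rho\}\quad\text{a.s.}$$

*Then every procedure with FDR at most $\alpha$ throughout $\mathcal P_\chi$ satisfies*

$$E_P\frac{|\hat{\mathcal A}\setminus S|}{|\hat{\mathcal A}|\vee1}\le\alpha+\eta .$$

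*Every procedure with FWER at most $\alpha$ throughout $\mathcal P_\chi$ satisfies $P(\hat{\mathcal A}\not\subseteq S)\le\alpha+\eta$.*

Thus the covariates outside $S$ must be treated as false discoveries, even by a procedure tailored to $P$. The laws used in the proof have conditional response densities between $1/2$ and $3/2$ times those of $P$. Tail conditions, or conservative upper and lower bounds on the densities, therefore do not remove the obstruction.

To compare the two bounds, let each $\pi_j$ be uniform on $[-1,1]$. Let $\mathcal L(s,b)$ consist of the laws in $\mathcal P_\chi$ with $X\in[-1,1]^p$ and $Y\mid X\sim N(\beta^TX,1)$, where $\beta$ has $s$ nonzero entries, each of absolute value at least $b$.

**Theorem 4** (Sharp threshold). *Fix $s\ge1$, $\tau$, $\alpha\in(0,1)$ and $\bar\chi$. Let $n,p\to\infty$ with $m\ge2$, $m\log p=o(n)$ and $0\le\chi\le\bar\chi$, where $m$ and $\chi$ may vary with $n$. Put*

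$$b^*=\sqrt{\frac{\log p}{nm}}+n^{-3/8}m^{-3/4}+\chi\,n^{-1/4}m^{-1/2}.$$

*(i) RQ-Select, with a Gaussian working model fitted by best $s$-subset least squares, has FWER at most $\alpha$ throughout $\mathcal P_\chi$. If $b/b^*\to\infty$, it satisfies*

$$\inf_{P\in\mathcal L(s,b)}P(\mathcal A_\tau\subseteq\hat{\mathcal A}_\tau)\to1 .$$

*(ii) If $b/b^*\to0$, every procedure with FDR at most $\alpha$ throughout $\mathcal P_\chi$ satisfies*

$$\limsup\ \inf_{P\in\mathcal L(s,b)}P(\mathcal A_\tau\subseteq\hat{\mathcal A})\le\alpha .$$

**Remark 2.** In the setting of Theorem 4, the threshold has three consequences.

(i) With a known design, the parametric threshold $\sqrt{\log p/(nm)}$ is attainable if and only if $m\gtrsim\sqrt n/(\log p)^2$.

(ii) For a fixed budget $N=nm$, the middle term equals $(Nm)^{-3/8}$. While this term dominates, it is better to measure fewer subjects more often.

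(iii) A design error $\chi\lesssim n^{-1/8}m^{-1/4}$ does not change the order of the threshold. Even a fixed $\chi$ permits consistent selection.

We finally explain why $m\ge2$ is needed. Let $X$ have a known law with $p\ge2$ independent nonatomic coordinates. Consider observed responses in $\mathbb R^K$ with conditional Lebesgue densities $P_x$, and let $T$ be any map on the set of densities.

Say that $X_1$ is *$T$-inactive* if there is a Borel set of probability one on which $T(P_x)=T(P_{x'})$ whenever $x_{-1}=x'_{-1}$. Otherwise $X_1$ is *$T$-active*. Call $T$ *selectable from single responses* if, with $m=1$, every law $P$ under which $X_1$ is $T$-active admits a test, for some sample size, whose power at $P$ exceeds its size over the inactive laws.

**Theorem 5** (One response against two). *In this setting the following hold.*

*(i) $T$ is selectable from single responses if and only if there are bounded measurable functions $g_1,g_2,\dots$ such that*

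$$T(\nu)=T(\nu')\iff \int g_i\,d\nu=\int g_i\,d\nu'\ \text{ for all }i .$$

*(ii) No translation-equivariant $T$ with values in $\mathbb R^K$ is selectable from single responses.*

*(iii) Let $m=2$. Suppose that $T$ takes values in a metric space and is continuous under weak convergence at almost every $P_x$. If $X_1$ is $T$-active under $P$, there are level-$\alpha$ tests whose power at $P$ tends to one.*

Part (ii) covers the ordinary quantile and every point-valued, translation-equivariant multivariate quantile. With single responses, no choice of statistic or aggregation rule can combine assumption-free validity with power at every alternative.

## 4. Discussions and Extensions

Replicates allow the bias of a working quantile model to be bounded from the data. This gives quantile-specific error control under overlap alone, at a cost that Theorem 4 determines up to constants.

The results have several limits. Replicates must be iid given the covariates, which excludes unmodelled subject effects. The constant $C_0$ can be computed from the proofs but is conservative, and no numerical study is reported. The term $\zeta$ is not shown to be optimal. Outside the linear submodel, Theorem 2 uses an average measure of effect and Theorem 3 a uniform one, so they need not match for highly localized effects. Exact thresholds for such effects, and for growing sparsity, are not determined here.

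## Supplementary Materials

Throughout, $C$ and $c$ denote positive constants depending only on the fixed quantities in the statement being proved.

### S1. Proof of Proposition 1

Drop $x$. Put $V=F-G$ and $\delta=8^{-h}$, and call $\delta\mathbb Z\cap[-1,1]$ the grid. Let $M$ be the maximum of $|V|$ on the grid. Let $M_l$ be the maximum of $|V(t)-V(0)|$ over grid points with $|t|\le2^{-l}$.

By binary expansion, the interval between $0$ and such a point $t$ is a disjoint union of at most one member of each $\mathcal J_{l,v}$, $l\le v\le3h$. Cauchy–Schwarz and $\sum_{i\ge1}i^{-2}\le2$ give

$$M_l^2\le2\sum_{v=l}^{3h}(v-l+1)^2\Lambda(\mathcal J_{l,v}).$$

Since $M\le|V(0)|+M_0$, it follows that

$$2^hM^2+2^{-h}\max_{0\le l\le2h}4^lM_l^2\le C\Gamma_h.\tag{S.1}$$

Suppose first that the $\tau$-quantile of $F$ lies outside $(-1,1]$. Then $F(1)<\tau$ or $F(-1)\ge\tau$, so $M\ge1/\kappa$. Both left sides in the proposition are at most $1+\kappa\le CM^2$, and (S.1) gives both claims.

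Otherwise $t<\Delta\le t+\delta$ for a grid point $t$, and $F(t)<\tau\le F(t+\delta)$. As $G'\le\kappa$,

$$-V(t+\delta)-\kappa\delta\le G(\Delta)-\tau\le-V(t)+\kappa\delta.\tag{S.2}$$

As $G'\ge1/\kappa$, this gives

$$|\Delta|\le\kappa M+\kappa^2\delta,\tag{S.3}$$

which also holds in the first case. Together with (S.1), it proves the second claim.

By (S.2), some $t^*\in\{t,t+\delta\}$ satisfies

$$|G(\Delta)-\tau+V(0)|\le\kappa\delta+|V(t^*)-V(0)|.$$

Let $l$ be the largest integer in $[0,2h]$ with $|t^*|\le2^{-l}$. By (S.3), $2^{-l}\le4^{-h}+2|t^*|\le C(4^{-h}+M)$. Hence

$$|V(t^*)-V(0)|\le M_l\le2^{-h}4^lM_l^2+2^h4^{-l}\le2^{-h}4^lM_l^2+C(8^{-h}+2^hM^2).$$

The right side is at most $C(8^{-h}+\Gamma_h)$ by (S.1). Finally, $|G(\Delta)-\tau-G'(0)\Delta|\le\kappa\Delta^2/2$ and $V(0)=F(0)-\tau$. Dividing by $G'(0)$ proves the first claim. ∎

### S2. Estimation of the Quadratic Form

**Lemma S1.** *Given the covariates, with probability at least $1-\gamma$, simultaneously for $0\le h\le h_0$,*

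$$|\hat\Gamma_h-\bar\Gamma_h|\le\tfrac12\bar\Gamma_h+C(\kappa)\,\gamma^{-4}8^{-h}.$$

*Proof.* All moments are conditional on the covariates. Fix a block $\mathcal J$. Let $u_i$ and $u_i^0$ be the vectors of probabilities that $F_{X_i}$ and $G_{X_i}$ assign to its intervals. Put

$$\Lambda_i=\|u_i-u_i^0\|^2,\qquad \bar\Lambda=\frac1n\sum_i\Lambda_i,\qquad \varpi=\max_i\|u_i^0\|.$$

The vector $(e_{ir}(I))_{I\in\mathcal J}$ has mean $u_i-u_i^0$ and covariance $\Sigma_i\preceq\operatorname{diag}(u_i)$. Hence $\|\Sigma_i\|_{\rm op}\le\|\Sigma_i\|_F\le\|u_i\|$. By the Hoeffding decomposition, the U-statistic of subject $i$ has variance

$$\frac4m(u_i-u_i^0)^T\Sigma_i(u_i-u_i^0)+\frac{2\|\Sigma_i\|_F^2}{m(m-1)}\le\frac{4\|u_i\|\Lambda_i}m+\frac{4\|u_i\|^2}{m^2}.$$

Put $z=(\sum_i\|u_i\|^2)^{1/2}/(nm)$. Then $\operatorname{Var}\hat\Lambda\le4z\bar\Lambda+4z^2$, and Minkowski's inequality gives $z\le\rho^2(\varpi+\bar\Lambda^{1/2})$. For $\eta\in(0,1]$, two applications of the arithmetic–geometric mean inequality yield

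$$E|\hat\Lambda-\bar\Lambda|\le\eta\bar\Lambda+3z/\eta\le2\eta\bar\Lambda+3\eta^{-3}\rho^2(\varpi+\rho^2).\tag{S.4}$$

For $\mathcal J_*$ we have $\varpi\le1$. For $\mathcal J_{l,v}$ we have $\varpi\le\sqrt2\,\kappa\,2^{-l}2^{-(v-l)/2}$. The sum of the $\varpi$'s with the weights in (2.2) is therefore at most

$$C\Big(2^h+\sum_{l=0}^{2h}a_{h,l}2^{-l}\Big)\le C2^h.$$

The weights themselves sum to at most $C(h+1)^38^h$. Since $\rho^2\le16^{-h_0}\le16^{-h}$, this sum times $\rho^2$ is bounded. Summing (S.4) over the blocks now gives

$$E|\hat\Gamma_h-\bar\Gamma_h|\le2\eta\bar\Gamma_h+C\eta^{-3}2^h\rho^2\le2\eta\bar\Gamma_h+C\eta^{-3}8^{-h}16^{h-h_0}.$$

Apply Markov's inequality at level $\gamma_h=\gamma2^{h-h_0-1}$ with $\eta=\gamma_h/4$. Since $\sum_h\gamma_h\le\gamma$ and $\gamma_h^{-4}16^{h-h_0}=16\gamma^{-4}$, the lemma follows. ∎

### S3. Proof of Theorem 1

Write $\mathbb E_n$ for the average over $X_1,\dots,X_n$. We use one elementary bound. If $\xi_1,\dots,\xi_n\in[0,1]$ are independent, then $Ee^{-\xi_i}\le e^{-E\xi_i/2}$. Hence, with probability at least $1-e^{-L}$,

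$$\sum_iE\xi_i\le2\sum_i\xi_i+2L.\tag{S.5}$$

Fix a factor and $\gamma\in(0,1)$, and take $L=\log(4p/\gamma)\le C\ell$.

*Step 1: accuracy of $W_j$.* On the event of Lemma S1, apply Proposition 1 at the index $h$ attaining (2.3). There $8^{-h}+\bar\Gamma_h\le C\hat U$ and $2^{-h}\le1\wedge\hat U^{1/3}$. Therefore

$$\frac1n\sum_i|\Delta(X_i)-E(\hat\Delta_i\mid X_i)|\le C\hat U,\qquad \mathbb E_n\Delta^2\le C(\hat U\wedge\hat U^{4/3}).\tag{S.6}$$

Put $R_j=A_j-D_j$. The function $\tanh$ and its first two derivatives are bounded by one, and $\tanh'=1-\tanh^2$. Treating the cases $|\Delta|<1$ and $|\Delta|=1$ separately and using (C2), we obtain

$$|R_j|\le2|\Delta|+\zeta,\qquad |R_j-(1-D_j^2)\Delta|\le3\Delta^2+\zeta.\tag{S.7}$$

Given the covariates, $W_j$ is a sum of $nm$ independent terms, each of range at most $\kappa/(nm)$. Combine Hoeffding's inequality with (S.6) and (S.7). With probability at least $1-2\gamma$, both (S.6) and

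$$\max_j|W_j-\theta_j|\le C(r_0+\hat U)\tag{S.8}$$

hold.

*Step 2: inactive covariates.* Let $j$ be inactive, so that $A_j$ is a function of $X_{-j}$. Both $\psi_j$ and $D_j$ integrate to zero under $\pi_j$. In particular $A_j=\int R_j\,d\pi_j$. Condition (C1) and Jensen's inequality give

$$|E(\psi_j\mid X_{-j})|\le\chi,\qquad |A_j|^t\le(1+\chi)E(|R_j|^t\mid X_{-j}),\quad t=1,2.$$

Condition on all covariates other than the $j$th. Apply (S.5) to $|R_j|^t/2^t$ for $t=1,2$, and apply Hoeffding's inequality to $\theta_j$. With probability at least $1-4e^{-L}$,

$$\mathbb E_n|A_j|^t\le C(\mathbb E_n|R_j|^t+L/n),\qquad |\theta_j|\le\chi\,\mathbb E_n|A_j|+\{(L/n)\,\mathbb E_nA_j^2\}^{1/2}.$$

By (S.6) and (S.7), these inequalities imply

$$|\theta_j|\le C\{\chi(\mathbb E_nR_j^2)^{1/2}+\mathbb E_nR_j^2+L/n\}\le C(r_0+\hat U+\chi\hat U^{2/3}).$$

Take a union bound over $j$ and add (S.8). With probability at least $1-3\gamma$, every inactive $j$ satisfies $|W_j|\le C(r_0+\hat U+\chi\hat U^{2/3})$. Choose $\gamma=\alpha/(3K)$, and let $C_0$ be the resulting constant. A union bound over the factors completes the proof. ∎

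### S4. Proof of Theorem 2

Let $\mathcal E(x)^2$ be the expression inside the expectation defining $\mathcal E^2$. Cauchy–Schwarz gives $\Lambda_x(\mathcal J_{l,v})\le2^{-v}\mathcal E(x)^2$, so $\Gamma_h(x)\le C2^h\mathcal E(x)^2$. It also gives $\sup_{[-1,1]}|F_x-G_x|\le2\mathcal E(x)$. Letting $\delta\to0$ in (S.3), we get $|\Delta(x)|\le2\kappa\mathcal E(x)$.

We use four events, each of which can be given probability at least $1-\gamma/4$ by enlarging constants:

- the event of Lemma S1;
- the event (S.8);
- the Markov bound $\mathbb E_n\mathcal E(X)^2\le C\mathcal E^2$;
- the bound (S.5) for $\psi_jD_j$, simultaneously in $j$.

The last is legitimate because $0\le\psi_jD_j\le1$.

Take the largest $h$ with $4^{-h}\ge\rho\vee\mathcal E$. Then $0\le h\le h_0$, and Lemma S1 gives

$$\hat U\le C(8^{-h}+2^h\mathcal E^2)\le C(\rho+\mathcal E)^{3/2}.$$

Part (i) follows from this and (S.8).

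For (ii), the identity $\int D_j\,d\pi_j=0$ gives $\int\psi_jD_j\,d\pi_j=\frac12\int|D_j|\,d\pi_j$. Since $\psi_jD_j\ge0$ and $P_j\ge\pi_j/(1+\chi)$,

$$E(\psi_jD_j)\ge\frac{E|D_j(X')|}{2(1+\chi)}.$$

Using the triangle inequality and $1\wedge|t|\le C|\tanh t|$,

$$\mathcal I_j\le2E\min\{1,|q(X')-c_j(X_{-j})|\}\le C\{E|D_j(X')|+E|\Delta(X')|+\zeta\}.$$

Here $E|\Delta(X')|\le(1+\chi)E|\Delta(X)|\le C\mathcal E$. Combining these bounds with (S.5) and (S.7),

$$\theta_j\ge\mathbb E_n(\psi_jD_j)-\mathbb E_n|R_j|\ge c\,\mathcal I_j-C(\mathcal E+\zeta+\ell/n).$$

As $\mathcal E\le1$ and $\chi\le\bar\chi$, part (ii) follows from (i). ∎

### S5. Proof of Theorem 3

The following device is standard in distribution-free lower bounds; compare Shah and Peters (2020) and Medarametla and Candès (2021).

**Lemma S2.** *Let $Q_u$ be finitely many laws for one subject, all with the same nonatomic marginal for $X_{j_0}$. Let $\bar Q$ be a convex combination of them. For a measurable label function $v$, let $Q^v$ draw $X_{j_0}$ from this marginal and the remaining data from $Q_{v(X_{j_0})}(\cdot\mid X_{j_0})$. Then, for every $N$, the law $\bar Q^{\otimes N}$ is a total variation limit of finite mixtures of the laws $(Q^v)^{\otimes N}$.*

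*Proof.* Split the range of $X_{j_0}$ into $M$ cells of equal probability. Label the cells independently, using the weights of $\bar Q$. Given values of $X_{j_0}$ that lie in distinct cells, the subjects have iid labels, so the two conditional laws agree. The distance is thus at most $N^2/M$. Let $M\to\infty$. ∎

We perturb the design and the response with a common hidden sign, as in Robins et al. (2009). The narrow middle interval below is specific to quantiles and produces the term $\rho^{3/2}$.

*Step 1: parameters.* Put $\vartheta=q-c$, and let $b$ be the assumed bound on $|\vartheta|$. Take $a=a_0\rho$ and $c_0=a_0^2$, where $a_0=a_0(\kappa,\eta)\le1/8$ is small. The constants $C$ below do not depend on $a_0$.

Set $\lambda=0$ if $\rho^{1/2}\ge\chi\wedge1$, and $\lambda=1$ otherwise. Then

$$b/a\le2a_0,\qquad \lambda b/a\le2a_0(\chi\wedge1),\qquad (1-\lambda)b^2/a\le a^2.\tag{S.9}$$

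Define $w_\pm(x)=\{1\pm\lambda\vartheta(x)/a\}/2$.

*Step 2: two conditional laws.* Fix $x$. Let $\nu_1,\nu_2,\nu_3$ be the probabilities under $P_x$, the conditional law of $Y$, of

$$I_1=(-\infty,c-a],\qquad I_2=(c-a,c+a],\qquad I_3=(c+a,\infty).$$

Put

$$z_1=\frac{\nu_1-\tau}{2w_+},\qquad z_3=\frac{\nu_1+\nu_2-\tau}{2w_-},\qquad z_2=-z_1-z_3,\qquad \varphi=\sum_{i=1}^3\frac{z_i}{\nu_i}1_{I_i}.$$

Let $g_0$ be the density of $P_x$ at $q(x)$. Regularity gives $\nu_1,\nu_3\ge1/(2\kappa)$, $\nu_2\ge2a/\kappa$, and

$$\nu_1-\tau=-g_0(a+\vartheta)+O(a^2),\qquad \nu_1+\nu_2-\tau=g_0(a-\vartheta)+O(a^2).$$

Hence $z_1,z_3=O(a)$ and $z_2=2(1-\lambda)g_0\vartheta+O(a^2)$. By (S.9), for small $a_0$,

$$\|\varphi\|_\infty\le Ca_0\le\tfrac14,\qquad \int\varphi^2\,dP_x\le Ca^2.$$

Set $\varphi_+=2w_-\varphi$, $\varphi_-=-2w_+\varphi$ and $H_\pm=(1+\varphi_\pm)P_x$. These are probability laws, with density ratios in $[1/2,3/2]$. Direct substitution gives

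$$H_+(-\infty,c+a]=H_-(-\infty,c-a]=\tau,\qquad w_+\varphi_++w_-\varphi_-=0.\tag{S.10}$$

The densities are positive near $c\pm a$, so the $\tau$-quantile of $H_\pm$ is exactly $c(x_S)\pm a$.

*Step 3: the null laws.* Let $Q_\pm$ have covariate law $2w_\pm(x)P_X(dx)$ and $m$ responses drawn independently from $H_\pm$. Since $E(\vartheta\mid X_S)=0$, both are probability laws with the same $X_S$-marginal as $P$.

Choose $j_0\in S$ and form $Q^v$ as in Lemma S2, with $v$ taking values $\pm1$. Its quantile function is $c(x_S)+av(x_{j_0})$, so its active set is contained in $S$.

The covariate density of $Q^v$ relative to $P_X$ lies in $[1-z,1+z]$, where $z=\lambda b/a\le(\chi\wedge1)/4$. Each conditional density ratio therefore lies between $(1-z)/(1+z)$ and $(1+z)/(1-z)$, and so within $\chi$ of one. Thus $Q^v\in\mathcal P_\chi$.

*Step 4: distance.* The law $\bar Q=(Q_++Q_-)/2$ has likelihood ratio $\sum_uw_u\prod_r\{1+\varphi_u(Y_r)\}$ with respect to $P$. Its second moment is

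$$E\sum_{u,u'}w_uw_{u'}\Big(1+\int\varphi_u\varphi_{u'}\,dP_X\Big)^m.$$

In the binomial expansion, the linear term vanishes by (S.10). Each integral is at most $Ca^2$ in absolute value, and $ma^2\le1$. The second moment is therefore at most

$$1+Cm^2a^4=1+Ca_0^4/n.$$

For $2n$ subjects, the chi-square divergence is at most $\exp(2Ca_0^4)-1$. For small $a_0$, the total variation distance is then below $\eta/2$.

By Lemma S2, $P^{\otimes2n}$ is within $\eta$ of a mixture of the laws $(Q^v)^{\otimes2n}$. Under each of these, an FDR-controlling procedure has $E\{|\hat{\mathcal A}\setminus S|/(|\hat{\mathcal A}|\vee1)\}\le\alpha$. The ratio lies in $[0,1]$, so the first claim follows. The same argument applied to $1\{\hat{\mathcal A}\not\subseteq S\}$ gives the second. ∎

### S6. Proof of Theorem 4

(i) Regress the training subjects' mean responses on at most $s$ covariates to obtain $\hat\beta$. The working model $N(\hat\beta^Tx,1)$, centred at its $\tau$-quantile, is $\kappa$-regular with $\kappa$ depending only on $\tau$. Theorem 1 gives the error control.

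The following bounds are uniform over $\mathcal L(s,b)$. For any vector $v$ and any $j$, (C1) gives

$$E(v^TX)^2\ge v_j^2\,E\operatorname{Var}(X_j\mid X_{-j})\ge\frac{v_j^2}{3(1+\chi)}.$$

So $E(v^TX)^2\ge c\|v\|_1^2$ for $2s$-sparse $v$. Since $\log p=o(n)$, the sample Gram matrix converges entrywise, uniformly. It therefore obeys the same bound, with $c/2$, with probability tending to one.

Let $\bar\xi_i\sim N(0,1/m)$ be the mean noise of training subject $i$. The basic least squares inequality gives

$$\|\hat\beta-\beta\|_1\le C\Big\|\frac1n\sum_iX_i\bar\xi_i\Big\|_\infty=O_P\Big(\sqrt{\frac{\log p}{nm}}\Big).$$

Hence $\mathcal E\le C\|\hat\beta-\beta\|_1=O_P(b^*)$. The condition $m\log p=o(n)$ gives $r_0=O(b^*)$ and $b^*\to0$. Every active $j$ has $\mathcal I_j\ge c(b\wedge1)$. Theorem 2(ii), with $\gamma$ arbitrarily small, proves (i).

(ii) Take $X$ uniform on $[-1,1]^p$. By passing to subsequences, it suffices to treat two cases.

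Suppose first that $b=o(\rho^{3/2}+\chi\rho)$. Let all nonzero coefficients equal $b$. For each $j_0$, take $S=\{j_0\}$ and $c=\beta_{j_0}x_{j_0}$, so that $|q-c|\le sb$. For any $\eta>0$ and all large $n$, Theorem 3 applies to every $j_0$. Averaging its conclusion over $j_0$ gives

$$(1-1/p)\,P(\hat{\mathcal A}\ne\emptyset)\le\alpha+\eta .$$

Suppose next that $b=o(\sqrt{\log p/(nm)})$. Give coefficient $b$ to the covariates $1,\dots,s-1$ and $J$, where $J$ is uniform on $\{s,\dots,p\}$. The mutual information between $J$ and the data is at most the Kullback–Leibler divergence from the model without $J$. This equals $nmb^2/3=o(\log p)$. Fano's inequality for lists gives

$$P\big(J\in\hat{\mathcal A},\ |\hat{\mathcal A}|\le\sqrt p\big)\le\frac{nmb^2/3+\log2}{\log\{(p-s+1)/\sqrt p\}}\to0 .$$

FDR control gives $P(|\hat{\mathcal A}|>\sqrt p)\le\alpha/(1-s/\sqrt p)$. Thus $P(J\in\hat{\mathcal A})\le\alpha+o(1)$, which proves (ii). ∎

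### S7. Proof of Theorem 5

(i) *Sufficiency.* If $X_1$ is $T$-active under $P$, then for some $i$ the function

$$\psi(X)=E_P\{g_i(Y)\mid X\}-E_P\{g_i(Y)\mid X_{-1}\}$$

is not almost surely zero. The bounded statistic $\psi(X)g_i(Y)$ has mean $E\psi^2>0$ under $P$ and mean zero under every inactive law. An affine rescaling into $[0,1]$ is the required test.

*Necessity.* Write $\nu\sim\nu'$ when $T(\nu)=T(\nu')$. Let $(\nu_0,\nu_1)$ lie in the closed convex hull of this relation in $L^1\times L^1$. Split the range of $X_1$ into two sets of positive probability, and let $P_x$ equal $\nu_0$ on one and $\nu_1$ on the other.

By Lemma S2 with $j_0=2$, each $P^{\otimes N}$ is a total variation limit of mixtures of inactive sampling laws. No test then has power above its size at $P$. Selectability forces $X_1$ to be inactive under $P$, so $\nu_0\sim\nu_1$ by Fubini's theorem. Hence the relation is closed and convex.

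We next use a cancellation argument from utility theory (Dubra et al., 2004). Suppose that

$$t\nu+(1-t)\omega\sim t\nu'+(1-t)\omega$$

for some $t\in(0,1]$. By closedness we may take $t$ maximal. Mix both sides with $\nu$, and separately with $\nu'$, giving the added law weight $t/(1+t)$. Transitivity yields the same relation with $2t/(1+t)$ in place of $t$. Thus $t=1$ and $\nu\sim\nu'$.

By convexity and symmetry, $\mathcal V=\{c(\omega-\omega'):c\ge0,\ \omega\sim\omega'\}$ is a linear subspace of $L^1$. Suppose that $\nu-\nu'=c(\omega-\omega')$ with $\omega\sim\omega'$, and put $t=1/(1+c)$. Then

$$t\nu+(1-t)\omega'=t\nu'+(1-t)\omega\sim t\nu'+(1-t)\omega'.$$

Cancellation gives $\nu\sim\nu'$. So $\nu\sim\nu'$ if and only if $\nu-\nu'\in\mathcal V$.

A nonzero $v$ with integral zero therefore lies in $\mathcal V$ exactly when $v^+/\|v^+\|_1\sim v^-/\|v^-\|_1$. These normalized parts are continuous in $v$, so $\mathcal V$ is closed. The quotient $L^1/\mathcal V$ is separable, so by Hahn–Banach countably many bounded linear functionals separate its points. They supply the functions $g_i\in L^\infty$.

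(ii) Suppose that $T$ is equivariant and has the representation in (i). Fix $g=g_i$, and put $g_\nu(a)=\int g(y+a)\,\nu(dy)$.

For any $\nu$ and $\nu'$, some translate of $\nu'$ has the same value of $T$ as $\nu$. By equivariance, $g_\nu$ is then a translate of $g_{\nu'}$. For $\nu'=N(0,\sigma^2I)$, the Lipschitz constant of $g_{\nu'}$ is at most $\|g\|_\infty/\sigma$. Letting $\sigma\to\infty$ shows that all the $g_\nu$ equal one constant. This holds for every $i$, so $T$ is constant, contradicting equivariance.

(iii) Let $\phi_1,\phi_2,\dots$ be continuous functions, bounded by one, that determine weak convergence. Put $\Psi=(2^{-i}\phi_i)_{i\ge1}$, a bounded map into $\ell^2$. Under a law $Q$, the bounded statistic

$$\big\langle\Psi(Y_1)-P_X\Psi,\ \Psi(Y_2)-P_X\Psi\big\rangle$$

has mean $E\|Q_X\Psi-P_X\Psi\|^2$. This is zero at $Q=P$.

Suppose that the mean tended to zero along a sequence of inactive laws. Along a subsequence, $Q_x$ would converge weakly to $P_x$ for almost every $x$. Continuity of $T$ would then make $X_1$ inactive under $P$. The mean is therefore bounded away from zero over the inactive laws, and Hoeffding's inequality gives the tests. ∎

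## References

Barber, R. F., E. J. Candès, and R. J. Samworth (2020). Robust inference with knockoffs. *The Annals of Statistics 48*, 1409–1431.

Belloni, A., V. Chernozhukov, and K. Kato (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association 114*, 749–758.

Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B 80*, 551–577.

Dubra, J., F. Maccheroni, and E. A. Ok (2004). Expected utility theory without the completeness axiom. *Journal of Economic Theory 115*, 118–133.

Galvao, A. F., J. Gu, and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics 218*, 178–215.

He, X., L. Wang, and H. G. Hong (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics 41*, 342–369.

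Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics 170*, 76–91.

Lee, S. K., T. Zhang, H. G. Hong, and H. Weng (2025). StaRQR-K: False discovery rate controlled regional quantile regression. arXiv:2511.21562.

Lee, Y. and R. F. Barber (2021). Distribution-free inference for regression: discrete, continuous, and in between. *Advances in Neural Information Processing Systems 34*.

Lee, Y., R. F. Barber, and R. Willett (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.

Medarametla, D. and E. Candès (2021). Distribution-free conditional median inference. arXiv:2102.07967.

Pan, H., W. Xiong, and M. Ai (to appear). Conditional quantile-based variable screening with FDR control in joint factor models. *Statistica Sinica*, doi:10.5705/ss.202025.0167.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

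Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics 48*, 1514–1538.

Zhang, L. and L. Janson (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.
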